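# How Many Rewards Can One Demonstration Reveal Quickly? A Dimension Formula for Inverse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha et al. [2024] estimate the reward parameter of a linear bandit from one demonstration at a rate $T^{-(\omega-1)/(2\omega)}$, where $\omega$ measures the smoothness of the action set near the optimal arm. The optimal arm depends on the unknown parameter, so we ask for how many parameters a single action set can offer a fast rate. With the best reward known, the parameters form a surface of dimension $d-1$. We prove that, for every action set, demonstrator and inverse learner, those learned at rate $T^{-\alpha}$ with regret $T^{1/2+o(1)}$ form a set of dimension at most
$$(d-1)\Big(\frac1{2\alpha}-1\Big),\qquad \tfrac14\le\alpha\le\tfrac12 .$$
One convex body attains equality for all $\alpha$ at once, with a learner that sees only the average action. Conversely, a retuned Phased Elimination demonstrator reveals every parameter at rate $\widetilde O(T^{-1/4})$ on every convex body. We also prove finite-horizon lower bounds that need no curvature or gap assumption.

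## 1 INTRODUCTION

Inverse reinforcement learning seeks the reward behind observed behavior. Optimal behavior is usually compatible with many rewards [Ng and Russell, 2000], but an agent that is still learning reveals more. Guo et al. [2021] used this to estimate the means of a multi-armed bandit from one run, and Guha et al. [2024] carried the idea to linear bandits.

The latter paper proves an upper bound of order $T^{-(\omega-1)/(2\omega)}$ and a lower bound of order $\sqrt{d/T}$. The two exponents meet as $\omega\to\infty$, and the paper constructs an instance for each $\omega$. This suggests that a well-chosen action set might make low-regret demonstrations almost as informative as a designed experiment.

However, $\omega$ is a property of the action set *and* the parameter. Whoever chooses the action set does not know the parameter, and a convex body cannot be very flat at every normal direction. This leads to our question: **on one action set, how large can the set of quickly learnable parameters be?**

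**Contributions**

- We determine the largest possible dimension of this set for every rate between $T^{-1/4}$ and $T^{-1/2}$ (Theorem 4.1). For example, the rate $T^{-1/3}$ is available on at most half of the $d-1$ dimensions. The bound holds even if the learner sees the rewards, and a learner that does not see them attains it.
- The parameters with smoothness $\omega\ge2$ have dimension at most $(d-1)/(\omega-1)$, and this is sharp (Corollary 4.1).
- The minimax exponent is $1/4$ on every convex body with the origin in its interior, whatever its shape (Proposition 4.1 and Theorem 5.1).
- For any $K$ arms in the unit ball and a Gaussian prior, regret $O(\sqrt{dT\log K})$ forces error $\Omega(\min\{1,\sqrt{d/\log K}\,T^{-1/4}\})$ (Theorem 5.2).

**Outline of paper** Sections 2 and 3 cover earlier work and the model. Section 4 develops the dimension formula, Section 5 gives the finite-horizon lower bounds, and Section 6 concludes. All proofs are in the appendices.

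## 2 RELATED WORK

### 2.1 STOCHASTIC LINEAR BANDITS

The conflict between regret and estimation is understood for particular geometries. These include the sphere [Rusmevichientong and Tsitsiklis, 2010], curved convex sets [Güçlü and Bose, 2024], and separated arms [Guo et al., 2021, Simchi-Levi and Wang, 2023]. In the other direction, Banerjee et al. [2022] show that root-$T$ regret on locally ellipsoidal sets forces the least eigenvalue of the expected design matrix to grow at least like $\sqrt T$.

The closest general result we know is that of Ma et al. [2026]. They bound the product of root regret and confidence-interval length through an instance-dependent price of information, which must be finite. For linear bandits they evaluate it on the Euclidean ball. Our bounds cover all compact action sets, and the dimension formula measures the parameters at which the usual trade-off fails.

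### 2.2 INVERSE REINFORCEMENT LEARNING

We use the model of Guha et al. [2024]. Algorithm 2 follows that paper and Guo et al. [2021] in reading gaps from elimination times. Petriconi et al. [2026] recover a different object, the internal gap estimates of a randomized demonstrator. To our knowledge, the size of the quickly learnable set has not been studied.

### 2.3 CONVEX GEOMETRY

Alexandrov's theorem that convex functions are twice differentiable almost everywhere already indicates that $\omega>2$ is exceptional. Buczolich and Seuret [2017] bound the dimension of the points where a convex function has a given Hölder exponent. One singular direction suffices there, whereas estimation needs information in every direction, possibly gathered at different scales.

We borrow three tools:

- exponential families on a convex body [Klartag, 2006, Bubeck and Eldan, 2015];
- adding the identity to a monotone map [Minty, 1962], as in the polytope approximation of Dudley [1974];
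- touching by paraboloids, as in Jensen's lemma [Crandall et al., 1992].

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES ON STOCHASTIC BANDITS

Let $d\ge2$ and $m=d-1$. The action set $\mathcal A$ is a nonempty compact subset of the Euclidean unit ball of $\mathbb R^d$, possibly finite. Playing $a_t$ returns $\langle a_t,\theta\rangle$ plus independent $N(0,1)$ noise. Write
$$\mu(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad \Delta_\theta(a)=\mu(\theta)-\langle a,\theta\rangle,\qquad R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(a_t).$$
The function $\mu$ is 1-Lipschitz, and $0\le\Delta_\theta\le2\|\theta\|$ on $\operatorname{conv}\mathcal A$.

As in Guha et al. [2024], the best reward is known. We take it to be one, fix $B\ge1$, and set
$$\Theta=\{\theta:\mu(\theta)=1,\ \|\theta\|\le B\}.$$
On $\Theta$ we have $1\le\|\theta\|\le B$, so relative and absolute errors are comparable. The positive constants $c,C$ depend only on $d$, $B$ and their subscripts.

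### 3.2 THE FORWARD ALGORITHM

A *demonstrator* is any sequence of policies, one for each horizon $T$. Our impossibility results cover all demonstrators. One positive result uses Phased Elimination [Lattimore and Szepesvári, 2020, Chapter 22], with accuracies $\nu_\ell$ chosen so that every phase has about the same regret budget.

**Algorithm 1: Phased Elimination with equal regret budgets**

1. Let $\mathcal A_1\subset\mathcal A$ be a $1/(4BT)$-net with at most $(12BT)^d$ points. Put $J=\log(2|\mathcal A_1|T^2)$.
2. Let $L$ be the largest integer with $64dJ4^L+Ld^2\le T$. Put $\epsilon_\ell=2^{-\ell}$ and $\nu_\ell=\frac14\sqrt{\epsilon_\ell\epsilon_L}$.
3. For $\ell=1,\dots,L$, take a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$ with at most $d^2$ support points. Play each $a$ exactly $\lceil2dJ\pi_\ell(a)/\nu_\ell^2\rceil$ times. Compute the least-squares estimate $\theta_\ell$ from this phase and set
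$$\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{b\in\mathcal A_\ell}\langle b-a,\theta_\ell\rangle\le2\epsilon_\ell\}.$$
4. Play any arm of $\mathcal A_{L+1}$ in the remaining rounds.

### 3.3 THE INVERSE LINEAR BANDIT PROBLEM

An *inverse learner* knows $\mathcal A$ and $\Theta$ and returns an estimate $\hat\theta$ from one run. In our lower bounds it may see the entire history, including the rewards. The learners we construct see no rewards.

We do not supply the exact optimal arm. Guha et al. [2024, footnote 3] regard that input as dispensable, and on a smooth body it would determine $\theta\in\Theta$ without any demonstration.

**Definition 3.1.** Fix an action set, a demonstrator and an inverse learner. The set $E_\alpha$ consists of those $\theta\in\Theta$ such that, for every $\zeta>0$ and all $T\ge T_0(\theta,\zeta)$,
$$R_T(\theta)\le T^{1/2+\zeta}\quad\text{and}\quad \mathbb P_\theta\big(\|\hat\theta-\theta\|\le T^{-\alpha+\zeta}\big)\ge\tfrac34. \tag{1}$$

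Nothing is required outside $E_\alpha$, so both parties may be tailored to a favored set of parameters.

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. Always $\dim_H\le\dim_P$. A set covered by countably many sets of upper box dimension at most $t$ has $\dim_P\le t$ [Falconer, 2003].

## 4 METHODOLOGY AND MAIN RESULT

We first identify the distance in which a low-regret demonstration locates the parameter. We then bound how much larger than the Euclidean distance it can be on a large set.

### 4.1 THE ROOT-GAP DISTANCE

For $\theta,\theta'\in\mathbb R^d$, define
$$D(\theta,\theta')=\max_{a\in\mathcal A}\Big|\sqrt{\Delta_\theta(a)}-\sqrt{\Delta_{\theta'}(a)}\Big|.$$

**Lemma 4.1.** *Let $\theta,\theta'\in\Theta$ and $R\ge\max\{R_T(\theta),\sqrt T\}$. If $D(\theta,\theta')^2\le1/(10R)$, then the laws of the history under $\theta$ and $\theta'$ have total variation distance less than $1/2$.*

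This lemma is proved in Appendix B. On convex action sets, the following learner reaches the same resolution up to logarithms. Like that of Guha et al. [2024], it observes the active sets.

**Algorithm 2: Inverse estimator.** Return any $\hat\theta\in\Theta$ satisfying, for all $\ell\le L$ and $a\in\mathcal A_1$,
$$\Delta_{\hat\theta}(a)\le2\epsilon_\ell+3\nu_\ell\ \text{ if }a\in\mathcal A_{\ell+1},\qquad \Delta_{\hat\theta}(a)>2\epsilon_\ell-2\nu_\ell\ \text{ if }a\notin\mathcal A_{\ell+1}. \tag{2}$$
If there is none, return $0$.

**Proposition 4.1.** *Let $\mathcal A$ be convex, $T\ge C$ and $\theta\in\Theta$. Algorithm 1 has $R_T(\theta)\le C\sqrt T\log^{3/2}T$. With probability at least $1-1/T$, Algorithm 2 satisfies*
$$D(\hat\theta,\theta)\le C(\log T/T)^{1/4}.$$
*If $\mathcal A$ spans $\mathbb R^d$, then on the same event $\|\hat\theta-\theta\|\le C_{\mathcal A}(\log T/T)^{1/4}$, so $E_{1/4}=\Theta$.*

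The proof is in Appendix A. It needs no smoothness and applies to polytopes.

### 4.2 COUNTING DISTINGUISHABLE PARAMETERS

For $\tau>0$ and $z\in\mathbb R^d$, consider the distribution on $\operatorname{conv}\mathcal A$ with density proportional to $e^{\langle a,z\rangle/\tau}$ with respect to Lebesgue measure on the affine hull. Let $g_\tau(z)$ be its mean. The key lemma says that whichever arm separates two parameters, one of these maps detects the separation.

**Lemma 4.2.** *For all $\tau,z,z'$, we have $\langle g_\tau(z)-g_\tau(z'),z-z'\rangle\ge0$. If $D(z,z')\ge\eta>0$, then some integer power of two $\tau\in[\eta^2,4\max\{\|z\|,\|z'\|\}]$ satisfies*
$$\langle g_\tau(z)-g_\tau(z'),z-z'\rangle\ge\frac{\eta^2}{100(d+1)^2}.$$

A weighted sum over $\tau$ gives one bounded map that works for all pairs.

**Lemma 4.3.** *The set $\Theta$ is a union of $2d$ pieces, each with a map $\Phi$ into a ball of radius $C$ in $\mathbb R^m$, such that the following holds. If $\theta,\theta'$ lie in one piece and $D(\theta,\theta')\ge\eta$ with $0<\eta\le1$, then*
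$$\frac{\eta^2}{\log^2(e/\eta)}\le C\,\|\Phi(\theta)-\Phi(\theta')\|\,\min\big\{\|\Phi(\theta)-\Phi(\theta')\|,\ \|\theta-\theta'\|\big\}.$$

**Lemma 4.4.** *Let $E\subset\Theta$, $s\ge0$ and $c_0,r_0>0$. Suppose that $D(\theta,\theta')^2\ge c_0\|\theta-\theta'\|^{1+s}$ whenever $\theta,\theta'\in E$ are within distance $r_0$. Then $E$ has upper box dimension at most $ms$.*

These three lemmas are proved in Appendix B.

### 4.3 MAIN RESULT: THE DIMENSION FORMULA

**Theorem 4.1.**

*(a) For every action set, demonstrator and inverse learner, and every $\alpha\in[1/4,1/2]$,*
$$\dim_PE_\alpha\le(d-1)\Big(\frac1{2\alpha}-1\Big).$$

*(b) Let $B\ge3d^{3/2}$. There are a convex body $\mathcal A^\star$ and an inverse learner, depending only on $\frac1T\sum_ta_t$, with the following property. For every demonstrator with $R_T(\theta)\le T^{1/2+o(1)}$ at each $\theta\in\Theta$,*
$$\dim_HE_\alpha=\dim_PE_\alpha=(d-1)\Big(\frac1{2\alpha}-1\Big)\qquad\text{for all }\alpha\in[1/4,1/2].$$

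Part (a) is proved in Appendix B and part (b) in Appendix D. Algorithm 1 is one demonstrator covered by (b).

In particular, any exponent above $1/4$ is confined to a set of surface measure zero, and the exponent $1/2$ to a set of dimension zero. Seeing the rewards or knowing the forward algorithm does not increase the largest attainable dimension.

### 4.4 HOW OFTEN THE SMOOTHNESS ASSUMPTION CAN HOLD

Guha et al. [2024] use their Assumption 4.1 to obtain $d$ arms with gaps of order $\epsilon$ whose matrix has least singular value of order at least $\epsilon^{1/\omega}$. We impose this consequence at all small scales.

Call $\theta\in\Theta$ *$\omega$-smooth* if there is $c_0>0$ such that, for all small $\epsilon$ and every unit vector $u$, some arm has
$$\Delta_\theta(a)\le\epsilon\quad\text{and}\quad|\langle a,u\rangle|\ge c_0\epsilon^{1/\omega}.$$

**Corollary 4.1.** *For every action set and $\omega\ge2$, the $\omega$-smooth parameters have packing dimension at most $(d-1)/(\omega-1)$. In the setting of Theorem 4.1(b), their Hausdorff dimension equals this value for every $\omega\ge2$.*

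The proof is in Appendix D. Thus the regime $\omega\to\infty$ concerns sets of parameters whose dimension tends to zero, whatever the action set.

## 5 INFORMATION-THEORETIC LOWER BOUNDS

The next two theorems concern a single horizon, so the action set may depend on $T$. Both are proved in Appendix C.

**Theorem 5.1.** *Let $R\ge\max\{\sqrt T,2\}$ and $r>0$. For every action set, demonstrator and inverse learner, the set*
$$S=\{\theta\in\Theta:R_T(\theta)\le R,\ \mathbb P_\theta(\|\hat\theta-\theta\|\le r)\ge\tfrac34\}$$
*can be covered by $C(\sqrt R\log R)^{d-1}$ balls of radius $2r$. Its directions occupy at most a fraction $C(r\sqrt R\log R)^{d-1}$ of the unit sphere.*

Suppose $\mathcal A$ is convex and contains the ball of radius $1/B$ about the origin. Then $\Theta$ contains a point in every direction. By Theorem 5.1 and Proposition 4.1, the minimax error under regret $\widetilde O(\sqrt T)$ is $T^{-1/4}$ up to logarithms.

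The second theorem makes the dependence on $d$ explicit. Here the best reward is not given. Let $w=\mathbb E\max_{a\in\mathcal A}\langle a,g\rangle$, with $g\sim N(0,I_d)$, be the Gaussian width.

**Theorem 5.2.** *Let $\theta\sim N(0,\sigma^2I_d)$ and $R=\mathbb ER_T(\theta)$. For every action set, demonstrator and inverse learner,*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{(d-1)^2\sigma^2}{2(d-1)+128\,\sigma wR}.$$

For $K\ge2$ arms we have $w\le\sqrt{2\log K}$. With $\sigma^2=1/d$ and $R=O(\sqrt{dT\log K})$, the root mean squared error is therefore
$$\Omega\big(\min\{1,\sqrt{d/\log K}\;T^{-1/4}\}\big),$$
compared with $\sqrt{d/T}$ in Theorem 5.1 of Guha et al. [2024].

For learners that see rewards, the inequality cannot be improved by more than a factor $O(\log d)$. Indeed, take $\mathcal A$ to be the standard basis and play each arm $n$ times, with $n$ large. Then $R=nd\sigma w$, the sample means have squared error $d/n$, and $w^2\le2\log d$. On the sphere itself, curvature gives a better dependence on $d$ than our general bound.

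## 6 DISCUSSION

Under root-$T$ regret and with a suitable demonstrator, the shape of a convex action set does not change the estimation exponent of a typical parameter. Shape decides which exceptional parameters can be learned faster, and Theorem 4.1 gives the exact limit on their dimension.

We have not determined the corresponding formula for regret $T^\rho$ with $\rho>1/2$, although both theorems of Section 5 apply there. We also do not know whether the logarithm in Theorem 5.1 is needed. Finally, $\mathcal A^\star$ is an extremal construction, and we make no claim about the running time of Algorithm 2.

## A PHASED ELIMINATION PROOFS

We prove Proposition 4.1.

**The good event.** We apply the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1] in the span of $\mathcal A_\ell$. It gives a design with at most $d(d+1)/2$ support points such that $a^\top(\sum_b\pi_\ell(b)bb^\top)^{-1}a\le d$ for all $a\in\mathcal A_\ell$.

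Phase $\ell$ therefore lasts at most $32dJ/(\epsilon_\ell\epsilon_L)+d^2$ rounds, and all phases finish by time $T$. For $T\ge C$ we have $1\le L\le C\log T$ and $\epsilon_L\asymp\sqrt{\log T/T}$. Replacing an arm by its nearest net point changes its gap, under any parameter in $\Theta$, by at most $1/(4T)\le\nu_L$.

Given the earlier phases, $\langle a,\theta_\ell-\theta\rangle$ is a centered Gaussian with variance at most $\nu_\ell^2/(2J)$ for each $a\in\mathcal A_\ell$. By a union bound, with probability at least $1-1/T$,
$$|\langle a,\theta_\ell-\theta\rangle|\le\nu_\ell\qquad\text{for all }\ell\le L,\ a\in\mathcal A_\ell.$$
We work on this event.

Since $\nu_\ell\le\epsilon_\ell/4$, the best arm of the net is never eliminated. Its gap is at most $\nu_L$, so each arm of $\mathcal A_{\ell+1}$ has gap at most $2\epsilon_\ell+3\nu_\ell$. An active arm with gap at most $2\epsilon_\ell-2\nu_\ell$ survives phase $\ell$, and these thresholds decrease with $\ell$. Hence $\theta$ itself satisfies (2).

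**Regret.** Gaps are at most $2B$ in phase 1, at most $6\epsilon_\ell$ in phase $\ell\ge2$, and at most $3\epsilon_L$ after phase $L$. The complement of the good event contributes at most $2B$. Thus
$$R_T(\theta)\le CLJ/\epsilon_L+3\epsilon_LT+C\le C\sqrt T\log^{3/2}T.$$

**Error.** Put $t_\ell=2\epsilon_\ell-3\nu_\ell\in[\epsilon_\ell,2\epsilon_\ell]$. If $b\in\mathcal A$ has $\Delta_\theta(b)\le t_\ell$, then its nearest net point lies in $\mathcal A_{\ell+1}$, because $\theta$ satisfies (2). Since $\hat\theta$ also satisfies (2),
$$\Delta_\theta(b)\le t_\ell\quad\Longrightarrow\quad\Delta_{\hat\theta}(b)\le2\epsilon_\ell+4\nu_\ell=t_\ell+7\nu_\ell. \tag{3}$$

Fix $a\in\mathcal A$. If $\Delta_\theta(a)<t_L$, then (3) gives $\Delta_{\hat\theta}(a)\le3\epsilon_L$. Otherwise, let $\ell$ be the least index with $t_\ell\le\Delta_\theta(a)$, so that $\Delta_\theta(a)\le4B\epsilon_\ell$. Let $a^*$ be optimal for $\theta$, and put
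$$\lambda=t_\ell/\Delta_\theta(a),\qquad b=\lambda a+(1-\lambda)a^*\in\mathcal A.$$
Then $\Delta_\theta(b)=t_\ell$ and $\Delta_{\hat\theta}(b)\ge\lambda\Delta_{\hat\theta}(a)$. By (3), $\Delta_{\hat\theta}(a)\le(1+7\nu_\ell/\epsilon_\ell)\Delta_\theta(a)$. Consequently
$$\sqrt{\Delta_{\hat\theta}(a)}-\sqrt{\Delta_\theta(a)}\le\frac{7\nu_\ell}{2\epsilon_\ell}\sqrt{4B\epsilon_\ell}\le2\sqrt{B\epsilon_L}.$$
The argument used only that both parameters lie in $\Theta$ and satisfy (2). Exchanging them gives $D(\hat\theta,\theta)\le2\sqrt{B\epsilon_L}$.

Finally, $|\langle a,\hat\theta-\theta\rangle|=|\Delta_{\hat\theta}(a)-\Delta_\theta(a)|\le2\sqrt{2B}\,D(\hat\theta,\theta)$. When $\mathcal A$ spans $\mathbb R^d$, the function $u\mapsto\max_a|\langle a,u\rangle|$ is a norm, which gives the last claim. ∎

## B PROOF OF THE DIMENSION BOUND

### B.1 PROOF OF LEMMA 4.1

Write $D=D(\theta,\theta')$. Since $\mu(\theta)=\mu(\theta')$,
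$$\langle a,\theta-\theta'\rangle^2=(\Delta_\theta(a)-\Delta_{\theta'}(a))^2\le D^2\big(2\sqrt{\Delta_\theta(a)}+D\big)^2\le8D^2\Delta_\theta(a)+2D^4.$$
The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_t\langle a_t,\theta-\theta'\rangle^2\le4D^2R+D^4T\le0.41.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{0.205}<1/2$. ∎

### B.2 PROOF OF LEMMA 4.2

Let $P,P'$ be the distributions defining $g_\tau(z),g_\tau(z')$. Put $u=(\Delta_z-\Delta_{z'})/\tau$ and $Y=u-\mathbb E_Pu$. Both functions are affine, and $dP'/dP$ is proportional to $e^u$. Therefore
$$\frac{\langle g_\tau(z)-g_\tau(z'),z-z'\rangle}{\tau}=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\ge\mathrm{KL}(P\|P')=\log\mathbb E_Pe^Y. \tag{4}$$
This proves the first claim.

For the second, we may assume by symmetry that some arm has $\sqrt{\Delta_z(a)}-\sqrt{\Delta_{z'}(a)}\ge\eta$. Choose the power of two with $\Delta_z(a)\le\tau<2\Delta_z(a)$. Then $\eta^2\le\tau\le4\|z\|$ and
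$$u(a)\ge\frac{\eta\sqrt{\Delta_z(a)}}{\tau}\ge\kappa:=\frac{\eta}{\sqrt{2\tau}},\qquad\kappa\le1.$$
At an arm that is optimal for $z$, we have $u\le0$. One of these two arms, which we call $b$, thus satisfies $|Y(b)|\ge\kappa/2$ and $\Delta_z(b)\le\tau$.

Let $h=1/(d+1)$, $X\sim P$ and $X'=(1-h)X+hb$. For $x\in\operatorname{conv}\mathcal A$,
$$\Delta_z((1-h)x+hb)\le\Delta_z(x)+h\tau.$$
By a change of variables, the density of $X'$ is at most $(1-h)^{-d}e^h\le e^{4/3}<4$ times the density of $P$.

The function $\varphi(y)=e^y-1-y$ is convex and is at least $\min\{y^2,1\}/3$. Since $\mathbb EY(X')=hY(b)$, Jensen's inequality gives
$$\frac{h^2\kappa^2}{12}\le\varphi(hY(b))\le\mathbb E\varphi(Y(X'))\le4\,\mathbb E_P\varphi(Y)=4(\mathbb E_Pe^Y-1).$$
Hence $\log\mathbb E_Pe^Y\ge\log(1+h^2\kappa^2/48)\ge h^2\kappa^2/50$. Substituting this and $\tau\kappa^2=\eta^2/2$ into (4) completes the proof. ∎

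### B.3 PROOF OF LEMMA 4.3

For $\theta\in\Theta$, put $z=\theta/\|\theta\|_\infty$. Divide $\Theta$ according to the facet of $[-1,1]^d$ that contains $z$.

We have $d^{-1/2}\le\|\theta\|_\infty\le B$ and $\mu(z)=1/\|\theta\|_\infty$, so $\sqrt{\Delta_\theta}=\mu(z)^{-1/2}\sqrt{\Delta_z}$. Since $\mu$ is 1-Lipschitz,
$$\|z-z'\|\le C\|\theta-\theta'\|,\qquad D(\theta,\theta')\le C\big(D(z,z')+\|z-z'\|\big). \tag{5}$$

List the powers of two not exceeding $4\sqrt d$ as $\tau_1>\tau_2>\cdots$, and define
$$G(z)=z+\sum_{j\ge1}j^{-2}g_{\tau_j}(z),\qquad I=\langle G(z)-G(z'),z-z'\rangle.$$
Then $\|G(z)\|\le\sqrt d+2$. Every term of $G$ contributes a nonnegative amount to $I$, so $I\ge\|z-z'\|^2$.

If $D(\theta,\theta')\ge\eta$, then (5) gives $\|z-z'\|\ge c\eta$ or $D(z,z')\ge c\eta$. In the second case, Lemma 4.2 supplies an index $j\le C\log(e/\eta)$ whose term contributes at least $cj^{-2}\eta^2$. In both cases,
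$$I\ge c\eta^2/\log^2(e/\eta).$$

Obtain $\Phi(\theta)$ from $G(z)$ by deleting the coordinate that is constant on the facet. That coordinate of $z-z'$ vanishes, so
$$I\le\|\Phi(\theta)-\Phi(\theta')\|\,\|z-z'\|.$$
Since $I\ge\|z-z'\|^2$, this also gives $\|z-z'\|\le\|\Phi(\theta)-\Phi(\theta')\|$. Together with the first bound in (5), these inequalities prove the lemma. ∎

### B.4 PROOF OF LEMMA 4.4

Split $E$ into finitely many parts of sufficiently small diameter, each within one piece of Lemma 4.3. For distinct $\theta,\theta'$ in one part, apply that lemma with $\eta^2=c_0\|\theta-\theta'\|^{1+s}\le1$. For every $s'>s$, we obtain a constant $c'>0$ such that
$$\|\Phi(\theta)-\Phi(\theta')\|\ge c'\|\theta-\theta'\|^{s'}.$$
An $r$-separated subset of the part is therefore mapped injectively to a $c'r^{s'}$-separated subset of a fixed ball in $\mathbb R^m$. It has $O(r^{-ms'})$ points. Let $s'$ decrease to $s$. ∎

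### B.5 PROOF OF THEOREM 4.1(a)

Fix $\zeta\in(0,\alpha)$. Let $E^{(n)}$ be the set of parameters satisfying (1) for all $T\ge n$, so that $E_\alpha\subset\bigcup_nE^{(n)}$.

Take $\theta,\theta'\in E^{(n)}$ at a distance $r\in(0,1]$ so small that
$$T=\big\lceil(3/r)^{1/(\alpha-\zeta)}\big\rceil\ge n.$$
At this horizon, the event $\|\hat\theta-\theta\|\le r/3$ has probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$. Lemma 4.1 with $R=T^{1/2+\zeta}$ gives
$$D(\theta,\theta')^2>\tfrac1{10}T^{-1/2-\zeta}\ge c_{\alpha,\zeta}\,r^{(1/2+\zeta)/(\alpha-\zeta)}.$$
Applying Lemma 4.4 to each $E^{(n)}$, we conclude that
$$\dim_PE_\alpha\le m\Big(\frac{1/2+\zeta}{\alpha-\zeta}-1\Big).$$
Let $\zeta\to0$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 5.1

Consider a subset of $S$ whose pairwise distances exceed $2r$. Its success events are disjoint, so Lemma 4.1 shows that its pairwise $D$-distances exceed $\eta=(10R)^{-1/2}$.

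By Lemma 4.3, the images under $\Phi$ of its points in one piece are $c\eta/\log(e/\eta)$-separated. The subset therefore has at most $C(\sqrt R\log R)^m$ points. The closed balls of radius $2r$ around a maximal such subset cover $S$.

The last claim follows because $\theta\mapsto\theta/\|\theta\|$ is 1-Lipschitz on $\{\|\theta\|\ge1\}$. ∎

### C.2 PROOF OF THEOREM 5.2

**Lemma C.1.** *With probability at least $5/8$ over $g\sim N(0,I_d)$, there is $a^*\in\mathcal A$ such that*
$$\|a-a^*\|^2\le8w\,\langle a^*-a,g\rangle\qquad\text{for all }a\in\mathcal A. \tag{6}$$

*Proof.* The claim is invariant under translation and trivial for a singleton. We may thus assume that $0\in\mathcal A$ and $w>0$. Since $w\ge\mathbb E\max\{0,\langle a,g\rangle\}$, every arm has $\|a\|^2\le2\pi w^2$. Put $\lambda=1/(4w)$.

Let $\mathcal F\subset\mathcal A$ be finite. For $x\in\mathbb R^d$, let $b(x)$ maximize $\langle a,x\rangle+\frac\lambda2\|a\|^2$ over $\mathcal F$, with a fixed order for breaking ties. Put $\Psi(x)=x+\lambda b(x)$. Maximality rearranges to
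$$\langle b(x)-a,\Psi(x)\rangle\ge\tfrac\lambda2\|a-b(x)\|^2\qquad(a\in\mathcal F).$$
So every point in the image of $\Psi$ satisfies (6) on $\mathcal F$.

The same inequality shows that $b(x)$ is the unique best arm of $\mathcal F$ for $\Psi(x)$. Hence $\Psi(x)$ determines $b(x)$ and then $x$. Thus $\Psi$ is an injective piecewise translation. A change of variables and Jensen's inequality give
$$\mathbb P\big(g\in\Psi(\mathbb R^d)\big)=\mathbb E\,e^{-\lambda\langle b(g),g\rangle-\lambda^2\|b(g)\|^2/2}\ge e^{-\lambda w-\pi\lambda^2w^2}=e^{-1/4-\pi/16}>\tfrac58.$$

Now take increasing finite sets whose union is dense in $\mathcal A$. With probability at least $5/8$, the vector $g$ satisfies (6) on infinitely many of them. Any limit point of the corresponding arms $a^*$ satisfies (6) on $\mathcal A$. ∎

Write $\theta=\sigma g$. By Markov's inequality, $\sum_t\Delta_\theta(a_t)\le8R$ with probability at least $7/8$. Together with Lemma C.1, this shows that with probability at least $1/2$, some $a^*$ satisfies
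$$\sum_t\|a_t-a^*\|^2\le64wR/\sigma.$$

The posterior of $\theta$ given the entire history is Gaussian with covariance $\Sigma=(\sigma^{-2}I_d+\sum_ta_ta_t^\top)^{-1}$. Hence $\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\operatorname{tr}\Sigma$.

On the event above, choose orthonormal vectors $u_1,\dots,u_m$ perpendicular to $a^*$. Then
$$\sum_iu_i^\top\Sigma^{-1}u_i=\frac m{\sigma^2}+\sum_{i,t}\langle a_t-a^*,u_i\rangle^2\le\frac m{\sigma^2}+\frac{64wR}\sigma.$$
Two applications of Cauchy–Schwarz give
$$\operatorname{tr}\Sigma\ge\sum_i\frac1{u_i^\top\Sigma^{-1}u_i}\ge\frac{m^2\sigma^2}{m+64\sigma wR}.$$
Taking expectations proves the theorem. ∎

## D THE EXTREMAL ACTION SET

### D.1 CONSTRUCTION

For $0<s\le1$, let $\mathcal C_s\subset[0,1]$ be the self-similar set formed by keeping the two end intervals of relative length $2^{-1/s}$ at every step. Put $\mathcal C_0=\{0\}$. Then $\dim_H\mathcal C_s^m=ms$ [Falconer, 2003, Chapter 9]. For $r\le1$, the set $\mathcal C_s$ is covered by at most $2r^{-s}$ intervals of length $r$. Its $2r$-neighborhood therefore has length at most $10r^{1-s}$.

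Enumerate the rationals of $[0,1]$ as $s_1,s_2,\dots$. Let $U_{j,k}$ be the uniform distribution on the $2^{1-k}$-neighborhood of $\mathcal C_{s_j}$. Define a probability measure on $[-2,2]$ by
$$\xi\ \propto\ \mathrm{Leb}+\sum_{j,k\ge1}2^{-j}k^{-2}U_{j,k}.$$
For rational $s\in[0,1]$, $x\in\mathcal C_s$ and $r=2^{-k}$ with $k\ge1$,
$$\min\big\{\xi[x+r,x+2r],\ \xi[x-2r,x-r]\big\}\ge v_k:=c_sk^{-2}2^{-ks}, \tag{7}$$
where $0<c_s\le1$.

The distribution function $F:[-2,2]\to[0,1]$ of $\xi$ is continuous and strictly increasing. Let $Q=F^{-1}$, and let $\psi(y)=\int_0^yQ$, which is strictly convex. Set
$$a(y)=\frac1{3d}\Big(y,\ 1-\sum_{i=1}^m\psi(y_i)\Big),\qquad\mathcal A^\star=\operatorname{conv}\{a(y):y\in[0,1]^m\}.$$
Since $|\psi|\le2$, this convex body lies in the unit ball.

For $x\in[-2,2]^m$, put $\vartheta(x)=(x,1)/\mu((x,1))$. The arm $a(0)$ shows that $\mu((x,1))\ge1/(3d)$. Hence $\vartheta$ is bi-Lipschitz and maps $[0,1]^m$ into $\Theta$.

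The optimal arm for $\vartheta(x)$ is $a(y^*)$, where $y_i^*=F(x_i)$. For $x\in[0,1]^m$,
$$\Delta_{\vartheta(x)}(a(y))=\frac1{3d\,\mu((x,1))}\sum_{i=1}^m\int_{F(x_i)}^{y_i}(Q(p)-x_i)\,dp. \tag{8}$$
Each integral is nonnegative, and the prefactor lies in $[c,1]$.

### D.2 PROOF OF THEOREM 4.1(b)

Let $\bar a=\frac1T\sum_ta_t$, and write its first $m$ coordinates as $\bar y/(3d)$. The learner returns
$$\hat\theta=\vartheta(\hat x),\qquad\hat x_i=Q(\bar y_i).$$

Fix a rational $s\in[0,\frac1{2\alpha}-1]$, a point $x\in\mathcal C_s^m$, and $\theta=\vartheta(x)$. By convexity of $\psi$, the last coordinate of $a(\bar y)$ is at least that of $\bar a$. The last coordinate of $\theta$ is positive, so
$$\mathbb E_\theta\Delta_\theta(a(\bar y))\le\mathbb E_\theta\Delta_\theta(\bar a)=R_T(\theta)/T.$$

Let $r=2^{-k}$. If $\hat x_i\ge x_i+2r$, then the $i$-th integral in (8) at $y=\bar y$ is at least $r\,\xi[x_i+r,x_i+2r]\ge rv_k$. The case $\hat x_i\le x_i-2r$ is symmetric. By Markov's inequality,
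$$\mathbb P_\theta\big(\|\hat x-x\|_\infty\ge2^{1-k}\big)\le C_s\,k^2\,2^{k(1+s)}R_T(\theta)/T.$$

For $\zeta\in(0,\alpha)$, choose $k=\lfloor(\alpha-\zeta/2)\log_2T\rfloor$. Since $\alpha(1+s)\le1/2$, the right side is at most $T^{-\zeta/2+o(1)}$. Outside this event, $\|\hat\theta-\theta\|\le CT^{-\alpha+\zeta/2}$.

It follows that $\vartheta(\mathcal C_s^m)\subset E_\alpha$, so $\dim_HE_\alpha\ge ms$. Take the supremum over $s$ and combine with part (a). ∎

### D.3 PROOF OF COROLLARY 4.1

**Upper bound.** It suffices to treat, for each $n$, the parameters that satisfy the definition with $c_0=1/n$ for all $\epsilon\le1/n$. Let $\theta,\theta'$ be two of them at a small distance $r$. Put $\epsilon=(r/(4n))^{\omega/(\omega-1)}$ and $u=(\theta-\theta')/r$. Some arm then has
$$\Delta_\theta(a)\le\epsilon,\qquad|\Delta_\theta(a)-\Delta_{\theta'}(a)|\ge r\epsilon^{1/\omega}/n=4\epsilon.$$
Gaps are nonnegative, so $\Delta_{\theta'}(a)\ge4\epsilon$ and $D(\theta,\theta')^2\ge\epsilon$. Lemma 4.4 applies with $s=1/(\omega-1)$.

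**Equality.** Fix a rational $s\in[0,1/(\omega-1))$, a point $x\in\mathcal C_s^m$, and $\theta=\vartheta(x)$. Let $r=2^{-k}$. By (7), $y_i^*+v_k\le F(x_i+2r)$. So by (8), the $d$ arms
$$a^0=a(y^*),\qquad a^i=a(y^*+v_ke_i)\quad(1\le i\le m)$$
have gaps at most $2rv_k$.

Write a unit vector as $u=(p,0)+q\theta$, where $|q|\le\sqrt d$. Then
$$\langle a^i-a^0,u\rangle=\frac{v_kp_i}{3d}-q\Delta_\theta(a^i),\qquad\langle a^0,u\rangle=\langle a^0,(p,0)\rangle+q.$$
With $M=\max_{0\le i\le m}|\langle a^i,u\rangle|$, these identities give $\|p\|\le C(M/v_k+r)$ and $|q|\le M+\|p\|$. Therefore
$$1\le\|p\|+B|q|\le C(M/v_k+r),$$
so $M\ge cv_k$ for large $k$.

Given a small $\epsilon$, take the least $k$ with $2^{1-k(1+s)}\le\epsilon$. All $d$ gaps are at most $\epsilon$, and
$$M\ge c_s\,\epsilon^{s/(1+s)}/\log^2(1/\epsilon)\ge\epsilon^{1/\omega},$$
because $s/(1+s)<1/\omega$. Thus every point of $\vartheta(\mathcal C_s^m)$ is $\omega$-smooth. Letting $s$ increase to $1/(\omega-1)$ completes the proof. ∎
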